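# Malliavin regularity of the adjoint process in Volterra control with time-changed Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum principles for Volterra dynamics with time-changed Lévy noise use the non-anticipating derivative, since the adjoint process is not known to be Malliavin differentiable. We study its regularity when the coefficients are random only through the time-change rate. Assume the maximum and concavity conditions of the sufficient principle, and that the state derivatives of the Hamiltonian and of the terminal reward are uniformly Lipschitz in the state. Then the adjoint process, conditioned on the controller's information, belongs to $\mathbb D^{1,2}$. No regularity in the control is needed. The order one is optimal, already for a sign-constrained linear-quadratic problem with $C^\infty$ coefficients. Without concavity in the state, any prescribed amount of Malliavin smoothness fails for some $C^\infty$ problem with additive Brownian noise and a unique optimal control.

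## 1 Introduction

Consider a stock with memory, managed through an effort $u\ge0$ so as to maximize a concave quadratic reward:
$$
X(t)=\int_0^t k(t,s)u(s)\,ds+\int_0^t\kappa(t,s)\,dW(s).\tag{1.1}
$$
The adjoint process $p$ of the maximum principle is the shadow price of the stock. We ask how smoothly this price depends on the noise. Smoothness of the kernels gives no immediate answer, because the optimal effort is known only implicitly.

We study the question for the dynamics of Di Nunno and Giordano [5],
$$
X(t)=X_0+\int_0^t b(t,s,\lambda_s,u(s),X(s-))\,ds+\int_0^t\!\!\int_{\mathbb R}\kappa(t,s,z,\lambda_s,u(s),X(s-))\,\mu(ds\,dz),\tag{1.2}
$$
where $\mu$ is a Lévy noise time-changed at the random rate $\lambda$. The functional to be maximized is
$$
J(u)=E\Big[\int_0^T F(t,\lambda_t,u(t),X(t))\,dt+G(X(T))\Big].\tag{1.3}
$$
Controls are predictable either for the natural filtration $\mathbb F$ or for its enlargement $\mathbb G$ by the whole time-change. Throughout, $b,\kappa,F,G$ are deterministic functions.

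Memory in $\kappa$ puts a stochastic derivative of $p$ into the Hamiltonian. To avoid assuming that $p(t)$ lies in the domain $\mathbb D^{1,2}$ of the Malliavin derivative, Agram and Øksendal [1] use its extension to Hida distributions. For time-changed noise, [5] uses the non-anticipating (NA) derivative of [4], which is defined on all of $L^2$. We show that the need for these operators is different for the two maximum principles.

For the sufficient principle, the classical derivative is enough under one additional hypothesis: the state derivatives of the Hamiltonian and of $G$ are uniformly Lipschitz in the state. The adjoint process, conditioned on the controller's information, then lies in $\mathbb D^{1,2}$ (Theorem 3.5). This holds even when the control and the state are arbitrarily rough, and the conditioning cannot be omitted (Proposition 4.4). No higher order can be guaranteed: for a problem of type (1.1) with $C^\infty$ data, $p(t)\notin\mathbb D^{1+\varepsilon,2}$ for every $\varepsilon>0$ and all $t$ in an interval (Theorem 5.1).

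For the necessary principle, no Malliavin smoothness can be guaranteed. This remains so with $C^\infty$ data, additive Brownian noise, a unique optimal control and a Hamiltonian uniformly concave in the control (Theorem 4.3).

The usual route to Malliavin regularity differentiates a backward equation whose data are already differentiable [8]. For an adjoint equation these data contain the optimal control. One therefore assumes regularity along the optimal pair, as in [9], or works with optimality systems that have Lipschitz coefficients and a Lipschitz decoupling field, as in [15]. The estimates of [11] for controlled diffusions likewise take regularity of the random coefficients as an input. We know of no earlier result deriving differentiability from Arrow's concavity condition, nor of examples establishing these limits.

Our approach is to test the optimality conditions against a perturbed copy of the optimizer. This is the method of regularity via duality from the calculus of variations, see Brenier [3] and Santambrogio [16]. We replace translations in space by partial resampling of the noise. The use of such couplings to measure Malliavin smoothness is developed by Geiss and Ylinen [10]. The linear-quadratic example borrows the repeated reflections of Ben-Tal and Nemirovski [2]. See also [13] for quadratic programs whose solution paths have exponentially many pieces.

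Section 2 introduces the resampling, and Section 3 proves the regularity theorem. Section 4 constructs the rough adjoint processes. In Section 5 we return to (1.1).

## 2 The noise and its resampled copy

Let $\mathbb R_0=\mathbb R\setminus\{0\}$, and let $\nu$ be a measure on $\mathbb R_0$ with $\int z^2\nu(dz)<\infty$. The rate $\lambda=(\lambda^B,\lambda^H)$ has non-negative components, integrable on $[0,T]\times\Omega$. Set
$$
\nu_s(dz)=\lambda_s^B\delta_0(dz)+\lambda^H_s\nu(dz),\qquad \Lambda(ds\,dz)=\nu_s(dz)\,ds,\qquad \mathcal F^\Lambda=\sigma(\Lambda).
$$
Given $\mathcal F^\Lambda$, let $B$ be a Gaussian white noise on $[0,T]\times\{0\}$ and $H$ an independent Poisson measure on $[0,T]\times\mathbb R_0$. Their intensities are the restrictions of $\Lambda$. The noise is $\mu=B+\widetilde H$, where $\widetilde H$ is the compensated measure.

The filtration $\mathbb F$ is the usual augmentation of the one generated by $\mu$ and $\Lambda$, and $\mathcal G_t=\mathcal F_t\vee\mathcal F^\Lambda$. The latter is right-continuous [7]. We use an $\mathbb F$-predictable version of $\lambda$. The symbol $\mathbb K=\{\mathcal K_t\}$ stands for either $\mathbb F$ or $\mathbb G$, and $\|\cdot\|$ is the $L^2(dP)$ norm.

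For $\zeta\in L^2(\mathcal G_T)$, the NA derivative $\mathscr D\zeta$ is the $\mathbb G$-predictable integrand in the representation [5, Theorem 2.6]
$$
\zeta=E[\zeta|\mathcal F^\Lambda]+\iint\mathscr D_{s,z}\zeta\,\mu(ds\,dz).\tag{2.1}
$$
There is also the orthogonal chaos expansion $\zeta=\sum_{n\ge0}\zeta_n$, in which $\zeta_n$ is an $n$-fold iterated integral with an $\mathcal F^\Lambda$-measurable kernel [6, 17].

**Definition 2.1.** A *weight* is a positive sequence $\tau=(\tau_n)_{n\ge1}$ tending to infinity. We set
$$
\mathbb D_\tau=\Big\{\zeta\in L^2(\mathcal G_T):\sum_{n\geq1}\tau_n\|\zeta_n\|^2<\infty\Big\}.
$$
For $\tau_n=n^\alpha$ this is the Malliavin–Sobolev space $\mathbb D^{\alpha,2}$. We write $|\zeta|_1^2=\sum_n n\|\zeta_n\|^2$.

On $\mathbb D^{1,2}$ the Malliavin derivative $D$ satisfies $|\zeta|_1^2=E\iint(D\zeta)^2d\Lambda$, and the Clark–Ocone formula gives $\mathscr D_{s,z}\zeta=E[D_{s,z}\zeta|\mathcal G_s]$.

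Fix $\rho\in(0,1]$. On an extension of the probability space, and conditionally on $\mathcal F^\Lambda$, resample the noise as follows.

- Put $B^\rho=\rho B+\sqrt{1-\rho^2}\,B'$, with $B'$ an independent copy of $B$.
- Obtain $H^\rho$ by keeping each atom of $H$ independently with probability $\rho$, and adding an independent Poisson measure with $1-\rho$ times the original intensity.

The resulting pair $(\Lambda,\mu^\rho)$ has the law of $(\Lambda,\mu)$. For any variable or field $\zeta=\Phi(\Lambda,\mu)$ we write $\zeta^\rho=\Phi(\Lambda,\mu^\rho)$. In particular $\lambda^\rho=\lambda$.

**Lemma 2.2.** *Let $\zeta\in L^2(\mathcal G_T)$ and $\Pi_s=E[\,\cdot\,|\mathcal K_s]$.*

1. *For $\mathbb G$-predictable $\phi\in L^2(d\Lambda\times dP)$,*
$$E\Big[\zeta\iint\phi^\rho\,d\mu^\rho\Big]=\rho\,E\iint\mathscr D\zeta\;\phi^\rho\,d\Lambda .$$
2. *We have $\|\zeta-\zeta^\rho\|^2=2\sum_n(1-\rho^n)\|\zeta_n\|^2$. Hence $\|\zeta-\zeta^\rho\|^2/(2(1-\rho))$ increases to $|\zeta|_1^2$ as $\rho\uparrow1$.*
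3. *For $\chi\in L^2(\mathcal K_s)$ we have $E[\zeta\chi^\rho]=E[(\Pi_s\zeta)\chi^\rho]$. Also $\|\Pi_s\zeta-(\Pi_s\zeta)^\rho\|\le\|\zeta-\zeta^\rho\|$.*
4. *We have $E\iint|\mathscr D\zeta-(\mathscr D\zeta)^\rho|^2d\Lambda\le\|\zeta-\zeta^\rho\|^2$.*

*Proof.* Consider the filtration generated by $\mathcal F^\Lambda$, $B$, $B'$ and the kept, deleted and added atoms. In it, $\mu$ and $\mu^\rho$ are martingale random fields with predictable covariation $\rho\Lambda$. Together with (2.1), this gives 1.

Approximation by simple integrands shows that $(\iint\phi\,d\mu)^\rho=\iint\phi^\rho d\mu^\rho$. Applying 1 repeatedly to iterated integrals yields Mehler's formula (compare [12, 14]):
$$
T_\rho\zeta:=E[\zeta^\rho|\mathcal G_T]=\sum_n\rho^n\zeta_n .
$$
Thus $\|\zeta-\zeta^\rho\|^2=2E[\zeta(I-T_\rho)\zeta]$, which proves 2.

For $r>s$, the conditional law of $\mu^\rho$ on $[0,r]$, given $\mathcal G_T$, depends only on $(\Lambda,\mu)$ on $[0,r]$. By right-continuity, $T_\rho$ preserves $L^2(\mathcal K_s)$. This proves the first claim in 3. Being self-adjoint, $T_\rho$ then commutes with $\Pi_s$, and the second claim follows from $I-T_\rho\ge0$.

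Finally, set $a=E\iint(\mathscr D\zeta)^2d\Lambda$ and $c=E\iint\mathscr D\zeta\,(\mathscr D\zeta)^\rho d\Lambda$. By 1, $\rho c=\sum_{n\ge1}\rho^n\|\zeta_n\|^2\ge0$. The two sides of 4 are $2a-2c$ and $2a-2\rho c$. ∎

Statement 3 extends to fields integrated against $\Lambda$. Apply it, for almost every $(s,z)$, after multiplying each field by $\sqrt{\lambda^B_s}$ if $z=0$ and by $\sqrt{\lambda^H_s}$ otherwise.

## 3 Regularity under the sufficient maximum principle

From now on we omit the argument $\lambda_s$. The control set $\mathcal U\subseteq\mathbb R$ is any Borel set. The functions $b,\kappa,F,G$ are Borel, and $C^1$ in $x$. We assume that $|b|^2+\int|\kappa|^2\nu_s(dz)$ is bounded in $t$ when the other arguments are fixed, and that
$$
|\partial_xb(t,s,u,x)|^2+\int_{\mathbb R}|\partial_x\kappa(t,s,z,u,x)|^2\nu_s(dz)\le M^2\tag{3.1}
$$
for a constant $M$. Condition (3.1) corresponds to the Lipschitz assumption in [5, Theorem 3.1]. To treat running and terminal terms together, we use the measure $m(dt)=dt+\delta_T(dt)$ on $[0,T]$.

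**Definition 3.1.** A $\mathbb K$-predictable, $\mathcal U$-valued process $u$ is *admissible* if (1.2) has a unique càdlàg $\mathbb K$-adapted solution $X$, the rewards in (1.3) are absolutely integrable, and along $(u,X)$
$$
\int E\Big[X(t)^2+\int_0^tb^2\,ds+\int_0^t\!\!\int\kappa^2\,d\Lambda\Big]m(dt)<\infty .
$$

For a $\mathbb K$-adapted $y\in L^2(dm\times dP)$ and $s<t$, put
$$
Y(t,s)=E[y(t)|\mathcal K_s],\qquad Q(t,s,z)=E[\mathscr D_{s,z}y(t)|\mathcal K_s].
$$
These are understood as jointly measurable orthogonal projections onto the $\mathbb K$-predictable fields. Define $\mathcal H(T,u,x)=G(x)$ and, for $s<T$,
$$
\mathcal H(s,u,x)=F(s,u,x)+\int_{(s,T]}\Big(b(t,s,u,x)Y(t,s)+\int\kappa(t,s,z,u,x)Q(t,s,z)\,\nu_s(dz)\Big)m(dt).\tag{3.2}
$$
We may differentiate in $x$ under the integrals. Indeed, by (3.1) the difference quotients of $(b,\kappa)$ are bounded in $L^2$, so their pointwise convergence is also weak convergence.

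**Definition 3.2.** A *multiplier* for an admissible pair $(\hat u,\hat X)$ is a process $y$ as above such that
$$
y(t)=\partial_x\mathcal H(t,\hat u(t),\hat X(t)),\qquad dm\times dP\text{-a.e.}\tag{3.3}
$$
The *adjoint process under $\mathbb K$* is
$$
p(t)=E\Big[y(T)+\int_t^Ty(r)\,dr\,\Big|\,\mathcal K_t\Big].\tag{3.4}
$$

**Remark 3.3** *(Relation to the earlier formulations).* Equation (3.3) is a backward Volterra equation of the kind studied in [18]. Under $\mathbb G$, the process (3.4) solves
$$
dp(s)=-\partial_x\mathcal H\,ds+\int q(s,z)\,\mu(ds\,dz),\qquad p(T)=G'(\hat X(T)),
$$
with $q(s,z)=\int_{(s,T]}Q(t,s,z)\,m(dt)$. For kernels smooth in $t$, integration by parts turns (3.2) into
$$
F+b(s,s)p(s)+\int\kappa(s,s,z)q(s,z)\,\nu_s(dz)+\int_s^T\!\Big(\partial_tb(t,s)E[p(t)|\mathcal G_s]+\int\partial_t\kappa(t,s,z)\,\mathscr D_{s,z}p(t)\,\nu_s(dz)\Big)dt .
$$
This is the form used in [1]. In [5] the memory terms are attached to the later time $t$, and the state derivative is a Fréchet derivative. The two Hamiltonians have the same expected time integral along predictable paths, and we take the driver to be the gradient of that integral. This convention affects $p$ only if $b$ or $\kappa$ depends on $x$, which is not the case in Theorems 4.3 and 5.1.

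Suppose that $\hat u$ is $\mathbb F$-predictable and $y$ is its multiplier under $\mathbb G$. Testing against $\mathbb F$-predictable integrands shows that the NA derivatives of $y(t)$ and $E[y(t)|\mathcal F_t]$ have the same $\mathbb F$-predictable projection. So $E[y(t)|\mathcal F_t]$ is a multiplier under $\mathbb F$. Its Hamiltonian and adjoint process are $E[\mathcal H(t,u,x)|\mathcal F_t]$ and $E[p(t)|\mathcal F_t]$, as in the partial information approach of [5].

We use two conditions. The first is the hypothesis of the sufficient principles [5, Theorem 3.7 and Proposition 3.9], stated for (3.2).

**(C)** The function $G$ is concave. For almost every $(s,\omega)$, the value $\hat u(s)$ maximizes $\mathcal H(s,\cdot,\hat X(s))$, and $x\mapsto\sup_{u\in\mathcal U}\mathcal H(s,u,x)$ is finite and concave on $\mathbb R$.

**(L)** For a deterministic $L>0$, the function $G'$ is $L$-Lipschitz. For almost every $(s,\omega)$, so are all the functions $\partial_x\mathcal H(s,u,\cdot)$, $u\in\mathcal U$.

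Condition (L) holds, for example, if $b$ and $\kappa$ are affine in $x$, and $\partial_xF$ and $G'$ are uniformly Lipschitz in $x$. The dependence on $u$ may be arbitrary. Define the gap
$$
R(t,u,x)=\mathcal H(t,\hat u(t),\hat X(t))+y(t)(x-\hat X(t))-\mathcal H(t,u,x).
$$

**Lemma 3.4.** *Let $y$ be a multiplier for $(\hat u,\hat X)$. For every admissible pair $(u,X)$ and every $\rho\in(0,1]$,*
$$
E\int R(t,u^\rho(t),X^\rho(t))\,m(dt)=J(\hat u)-J(u)-(1-\rho)I_\kappa,\tag{3.5}
$$
*where*
$$
I_\kappa=\int E\Big[\int_0^t\!\!\int\kappa(t,s,z,u^\rho(s),X^\rho(s))\,Q(t,s,z)\,\Lambda(ds\,dz)\Big]m(dt).
$$
*Under (C) we have $R(t,\cdot,\cdot)\ge0$, $dm\times dP$-a.e., and $\hat u$ is optimal.*

*Proof.* Put $I_b=\int E[\int_0^tb(t,s,u^\rho(s),X^\rho(s))Y(t,s)\,ds]\,m(dt)$. Both $I_b$ and $I_\kappa$ converge absolutely by admissibility. Resampling does not change expected rewards, so Fubini's theorem gives
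$$
E\int\mathcal H(t,u^\rho(t),X^\rho(t))\,m(dt)=J(u)+I_b+I_\kappa .
$$
The process $X^\rho$ solves (1.2) with control $u^\rho$ and noise $\mu^\rho$. By statements 1 and 3 of Lemma 2.2,
$$
E\int y(t)X^\rho(t)\,m(dt)=X_0\,E\int y\,dm+I_b+\rho I_\kappa .
$$
The difference of these expressions is $J(u)-X_0E\int y\,dm+(1-\rho)I_\kappa$. Subtracting it from its value at $u=\hat u$, $\rho=1$ proves (3.5).

Under (C), let $g$ be a supergradient of the maximized Hamiltonian at $\hat X(t)$. Then, for all $u$ and $x$,
$$
\mathcal H(t,u,x)\le\mathcal H(t,\hat u(t),\hat X(t))+g\,(x-\hat X(t)).
$$
Taking $u=\hat u(t)$ and using (3.3) shows that $g=y(t)$. Hence $R\ge0$, and (3.5) with $\rho=1$ gives optimality. ∎

**Theorem 3.5 (Malliavin differentiability of the adjoint process).** *Let $\mathbb K$ be $\mathbb F$ or $\mathbb G$. Let $(\hat u,\hat X)$ be admissible, with a multiplier $y$ for which (C) holds. Set*
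$$
\Sigma^2=\int E\Big[\int_0^t\!\!\int\kappa(t,s,z,\hat u(s),\hat X(s))^2\,\Lambda(ds\,dz)\Big]m(dt).
$$

1. *If $G'$ is Lipschitz, then $p(T)=G'(\hat X(T))\in\mathbb D^{1,2}$.*
2. *If (L) holds, then $p(t)\in\mathbb D^{1,2}$ for every $t$, and*
$$
\Big(\int|y(t)|_1^2\,m(dt)\Big)^{1/2}\le CL\Sigma,\qquad \sup_{t\le T}|p(t)|_1\le\sqrt{T+1}\;CL\Sigma .\tag{3.6}
$$
*The constant $C$ depends only on $M$ and $T$. One can take $C=1$ if $M=0$.*

*Proof.* We use Lemma 3.4 with $u=\hat u$ and $\rho<1$, so that the two values of $J$ cancel. Put $N^2=\int E[\iint Q^2d\Lambda]\,dm$. By (2.1),
$$
N^2\le\int\sum_{n\ge1}\|y(t)_n\|^2\,m(dt)<\infty.\tag{3.7}
$$
Identity (3.5) and the Cauchy–Schwarz inequality give
$$
E\int R(t,\hat u^\rho(t),\hat X^\rho(t))\,m(dt)\le(1-\rho)\,\Sigma N .\tag{3.8}
$$

If $f\ge0$ on $\mathbb R$ and $f'$ is $L$-Lipschitz, then $(f')^2\le2Lf$, because
$$
0\le f\big(x-f'(x)/L\big)\le f(x)-f'(x)^2/(2L).
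$$
We apply this to $f=R(t,\hat u^\rho(t),\cdot)$. Its derivative at $\hat X^\rho(t)$ is
$$
e(t)=y(t)-\partial_x\mathcal H(t,\hat u^\rho(t),\hat X^\rho(t)).
$$
At the terminal time, $e(T)=p(T)-p(T)^\rho$. Since $R\ge0$, (3.8) yields $\|p(T)-p(T)^\rho\|^2=O(1-\rho)$ whenever $G'$ is Lipschitz. Lemma 2.2 now proves 1. Under (L), we obtain in the same way
$$
\int\|e(t)\|^2m(dt)\le2L(1-\rho)\,\Sigma N .\tag{3.9}
$$

It remains to pass from $e$ to $\Delta=y-y^\rho$. We have $\Delta(T)=e(T)$. For $s<T$, the resampled version of (3.3) expresses $y^\rho(s)$ by the same formula as $\partial_x\mathcal H(s,\hat u^\rho(s),\hat X^\rho(s))$, with $(Y,Q)$ replaced by $(Y^\rho,Q^\rho)$. In both, the coefficients are evaluated at the same control and state. Hence (3.1) gives
$$
|\Delta(s)|\le|e(s)|+M\int_{(s,T]}d(t,s)\,m(dt),\tag{3.10}
$$
where
$$
d(t,s)^2=|Y(t,s)-Y^\rho(t,s)|^2+\int|Q(t,s,z)-Q^\rho(t,s,z)|^2\nu_s(dz).
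$$
By statements 3 and 4 of Lemma 2.2,
$$
E\int_0^td(t,s)^2ds\le(T+1)\|\Delta(t)\|^2 .
$$

Let $\beta=1+4M^2(T+1)$. Set $\varpi(t)=e^{\beta t}$ for $t<T$ and $\varpi(T)=\beta e^{\beta T}$, and write $\|\Delta\|_\varpi^2=\int\varpi(t)\|\Delta(t)\|^2m(dt)$. Since $\int_{(s,T]}\varpi^{-1}dm=e^{-\beta s}/\beta$, the Cauchy–Schwarz inequality gives
$$
E\int_0^Te^{\beta s}\Big(\int_{(s,T]}d(t,s)\,m(dt)\Big)^2ds\le\frac1\beta\int\varpi(t)\,E\int_0^td(t,s)^2ds\;m(dt)\le\frac{T+1}\beta\|\Delta\|_\varpi^2 .
$$
Thus (3.10) implies $\|\Delta\|_\varpi\le\|e\|_\varpi+\frac12\|\Delta\|_\varpi$. It follows that $\int\|\Delta\|^2dm\le C\int\|e\|^2dm$ with $C=4\beta e^{\beta T}$. If $M=0$, this holds with $C=1$.

Insert (3.9), divide by $2(1-\rho)$ and let $\rho\uparrow1$. Monotone convergence gives
$$
\int|y(t)|_1^2\,m(dt)\le CL\Sigma N<\infty .
$$
By (3.7), $N^2$ is at most the left side, which proves the first bound in (3.6). Finally, (3.4) and statement 3 of Lemma 2.2 give $\|p(t)-p(t)^\rho\|\le\int\|\Delta\|\,dm$. Hence $|p(t)|_1\le\int|y|_1\,dm$, and the second bound follows. ∎

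**Remark 3.6.** Under (C) and (L), the NA derivative in the Hamiltonian can therefore be replaced by the classical one: $Q(t,s,z)=E[D_{s,z}y(t)|\mathcal K_s]$. The first bound in (3.6) is an equality with $C=1$ when $X=W$ and $F=G=-x^2/2$.

## 4 Rough adjoint processes for smooth data

In all examples $T=4$ and $X_0=0$. Except in Proposition 4.4, we take $\lambda^B\equiv1$ and $\lambda^H\equiv0$, so the noise is a Brownian motion $W$ and $\mathbb F=\mathbb G$. The memory stores a Gaussian variable during $[0,1]$. The control acts during $[1,2]$, and its effect on the state is rewarded during $[3,4]$. Uniqueness of controls is meant $dt\times dP$-a.e.

**Notation 1.** Fix smooth functions with the following properties.

- $\varphi$ is supported in $(0,1)$ and $\int\varphi^2=1$.
- $\psi=0$ on $[0,2]$ and $\psi=1$ on $[3,4]$.
- $\eta=0$ on $[0,7/2]$ and $\eta(4)=1$.
- $c_0=0$ on $[1,2]$ and $c_0>0$ elsewhere.

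Put $Z=\int_0^1\varphi\,dW$, $V(t)=\int_0^t\psi\,dW$ and $v(t)=E[V(t)^2]$. Then $Z$ is standard normal and $V$ is independent of $\mathcal F_2$. For a smooth $\theta$ vanishing on $[0,2]$, let
$$
\kappa(t,s)=1-\psi(t)+\psi(s)+\theta(t)\varphi(s).\tag{4.1}
$$
This kernel satisfies
$$
\kappa(t,t)=1\quad\text{for all }t,\qquad\int_0^t\kappa(t,s)\,dW(s)=\theta(t)Z+V(t)\quad\text{for }t\ge3.\tag{4.2}
$$

Let $I_j=(\frac1{j+2},\frac1{j+1})$ for $j\ge0$. By affine rescaling of three fixed smooth functions, choose:

- a probability density $w_j$, positive exactly on $1+I_j$;
- a probability density $r_j$ with compact support in $3+\frac12I_j$;
- a $[0,1]$-valued $a_j$ with compact support in $3+\frac12I_j$, equal to one on the support of $r_j$.

Each $C^k$ norm of these functions grows at most polynomially in $j$. We write $w_j^+=w_{2j}$ and $w_j^-=w_{2j+1}$, and likewise $r_j^\pm$ and $a_j^\pm$.

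We detect roughness with the Rademacher functions $\sigma_j(z)=\operatorname{sgn}\sin(2^{j-1}\pi z)$, $j\ge1$.

**Lemma 4.1.** *Suppose that $g(Z)\in L^2$ and $g=g_0+\sum_{j\ge1}g_j\sigma_j$ a.e. on $[-1,1]$, with real coefficients satisfying $\sum|g_j|<\infty$. For a universal $c_*>0$, every $k\ge1$ and $\rho=1-4^{-k}$,*
$$
\|g(Z)-g(Z)^\rho\|^2\ge c_*\,g_{k+1}^2 .
$$

*Proof.* The pair $(Z,Z^\rho)$ has density
$$
\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{z^2}2-\frac{(z'-\rho z)^2}{2(1-\rho^2)}\Big).
$$
Divide $[-1,1]$ into $2^k$ equal intervals $I$. On each $I\times I$ we have $|z'-\rho z|\le3\cdot2^{-k}$. Also $4^{-k}\le1-\rho^2\le2\cdot4^{-k}$. So the density there is at least $c\,2^k$, with $c>0$ universal. Writing $\bar g_I$ for the mean of $g$ on $I$, we get
$$
\|g(Z)-g(Z^\rho)\|^2\ge c\,2^k\sum_I2|I|\int_I|g-\bar g_I|^2dz=8c\sum_{j>k}g_j^2 .
$$
The last equality uses orthogonality of the $\sigma_j$, and the fact that on each $I$ the function $\sigma_j$ is constant for $j\le k$ and has mean zero for $j>k$. ∎

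**Lemma 4.2.** *For every weight $\tau$ there are integers $1\le k_1<k_2<\cdots$ such that, with $N_j=2^{k_j}\pi$ and*
$$
h(z)=\sum_{j\ge1}3^{-j}\operatorname{sgn}\sin(N_jz),
$$
*we have $h(Z)\notin\mathbb D_\tau$.*

*Proof.* The quantity $\Theta(\rho)=\sup_n(1-\rho^n)/\tau_n$ tends to zero as $\rho\uparrow1$. Choose $k_j$ with $\Theta(1-4^{-k_j})\le10^{-j}$. If $h(Z)$ belonged to $\mathbb D_\tau$, Lemmas 2.2 and 4.1 would give
$$
c_*\,9^{-j}\le2\cdot10^{-j}\sum_n\tau_n\|h(Z)_n\|^2\quad\text{for all }j,
$$
which is impossible. ∎

Every square integrable variable belongs to some $\mathbb D_\tau$, so the problem in the next statement must depend on $\tau$. We write $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives.

**Theorem 4.3 (No regularity under the necessary maximum principle).** *For every weight $\tau$ there is a problem with*
$$
X(t)=\int_0^t\big(k(t,s)u(s)+b_0(t,s,u(s))\big)ds+\int_0^t\kappa(t,s)\,dW(s),
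$$
$$
\mathcal U=\mathbb R,\qquad F=-\tfrac12u^2+f(t,x),\qquad G=\tfrac12x^2,
$$
*where $k,\kappa,b_0,f\in C_b^\infty$ and $\kappa(t,t)=1$, such that:*

1. *There is a unique optimal control $\hat u$. It maximizes the Hamiltonian, and $\partial_u^2\mathcal H\le-\frac12$ for $s<4$.*
2. *We have $p(t)\notin\mathbb D_\tau$ for all $t\in[7/2,4]$. Also $\hat X(4)\notin\mathbb D_\tau$, and $\hat u(s)\notin\mathbb D_\tau$ for all $s$ in an interval.*

*Proof.* The quadratic part of the problem will be indifferent to one real parameter of the control. Small smooth terms will then select the ternary digits of that parameter.

Take $N_j$ and $h$ from Lemma 4.2. The map $(e_i)\mapsto\sum_{i\ge1}3^{-i}e_i$ is injective on $\{-1,1\}^{\mathbb N}$. Hence the images $C_j^\pm$ of the sets $\{e_j=\pm1\}$ are disjoint and compact. Every closed set is the zero set of a non-negative $C_b^\infty$ function. Using this and two cutoffs, choose $\chi_j\in C_c^\infty(\mathbb R;[-1,1])$ with
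$$
\{\chi_j=1\}=C_j^+,\qquad\{\chi_j=-1\}=C_j^- .
$$
Choose also $c\in C_c^\infty(1,2)$ with $\int c^2=1$ and $c=1$ on the support of $w_1$.

Use (4.1) with $\theta=\psi-\eta$, and set $k(t,s)=\eta(t)c(s)$ and
$$
\begin{aligned}
b_0(t,s,u)&=\sum_{j\ge1}\delta_j\,(a_j^+-a_j^-)(t)\,w_1(s)\,\chi_j(u),\\
f(t,x)&=\sum_{j\ge1}\epsilon_j\,(r_j^--r_j^+)(t)\,e^{N_j^2v(t)/2}\cos(N_jx).
\end{aligned}
$$
Here $\delta_j,\epsilon_j\in(0,2^{-j})$ are so small that the $j$-th term of each series has $C^j$ norm at most $2^{-j}$, and
$$
N_j\delta_j<\frac\pi2,\qquad 2\epsilon_jN_j\delta_j\|w_1\|_\infty\|\chi_j''\|_\infty\le2^{-j-1}.\tag{4.3}
$$
Then $b_0,f\in C_b^\infty$. The admissible controls are the predictable ones with $E\int u^2dt<\infty$.

For such a control, define the $\mathcal F_2$-measurable variables
$$
A_0=\int c(s)u(s)\,ds,\qquad A_j=\int w_1(s)\chi_j(u(s))\,ds\in[-1,1],\quad j\ge1.
$$
By (4.2), $X(4)=A_0+V(4)$, and $X(t)=Z\pm\delta_jA_j+V(t)$ on the support of $r_j^\pm$. We now use
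$$
E\big[e^{N^2v(t)/2}\cos N(x+V(t))\big]=\cos Nx,\qquad \int_0^4u^2ds-A_0^2=\int_0^4(u-cA_0)^2ds .
$$
These identities give the exact formula
$$
J(u)=\frac{v(4)}2-\frac12E\int_0^4(u(s)-c(s)A_0)^2ds+2\sum_{j\ge1}\epsilon_jE\big[\sin(N_jZ)\sin(N_j\delta_jA_j)\big].
$$
By (4.3), $\sin(N_j\delta_jA)$ is strictly increasing in $A\in[-1,1]$. Hence
$$
J(u)\le\frac{v(4)}2+2\sum_{j\ge1}\epsilon_j\sin(N_j\delta_j)\,E|\sin(N_jZ)| .
$$
Equality holds exactly when $u=cA_0$ a.e. and $A_j=\operatorname{sgn}\sin(N_jZ)$ a.s. for every $j$. If $u=cA_0$, then $A_j=\chi_j(A_0)$, so the latter conditions say precisely that $A_0=h(Z)$. The control
$$
\hat u(s)=c(s)h(Z)
$$
is admissible, and is therefore the unique optimal control.

The dynamics do not depend on $x$. Thus $y(4)=\hat X(4)=h(Z)+V(4)$, and $y(t)=\partial_xf(t,\hat X(t))$ for $t<4$. Since $f=0$ for $t\ge7/2$,
$$
p(t)=h(Z)+V(t),\qquad t\in[7/2,4].
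$$
The variable $V(t)$ lies in the first chaos, so Lemma 4.2 proves 2.

For $s\in[1,2]$ and $s<t<4$, Gaussian integration gives $|Y(t,s)|\le\sum_j\epsilon_jN_j(r_j^++r_j^-)(t)$. Up to terms free of $u$, the Hamiltonian is therefore
$$
-\tfrac12u^2+c(s)h(Z)u+w_1(s)\sum_j\delta_j\beta_j\chi_j(u),\qquad|\beta_j|\le2\epsilon_jN_j .
$$
Outside $[1,2]$ only the first term remains. By (4.3), $\partial_u^2\mathcal H\le-\frac12$. Finally, $h(Z)$ is an extremum point of every $\chi_j$, so $\partial_u\mathcal H=0$ at $\hat u(s)$. This proves 1. ∎

In [5] the backward equation is solved under $\mathbb G$ even when the controls are $\mathbb F$-predictable. For such controls, Theorem 3.5 concerns $E[p(t)|\mathcal F_t]$. We now show that its conclusion extends neither to $p(t)$ itself nor to the optimal pair.

**Proposition 4.4 (The conditioning on $\mathbb F$ is needed).** *For every weight $\tau$ there is a problem with $C^\infty$ data, $\kappa\equiv1$, $\mathcal U=[-1,1]$ and a bounded random time-change rate, with the following properties. There is a unique optimal $\mathbb F$-predictable control $\hat u$, and it satisfies (C) and (L) under $\mathbb F$. For $t\in(1,2)$, neither $\hat u(t)$ nor the adjoint variable $p(t)$ under $\mathbb G$ belongs to $\mathbb D_\tau$. Nor does $\hat X(4)$.*

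*Proof.* Let $\xi$ be a fair random sign, and set
$$
\lambda^H=0,\qquad\lambda^B=\mathbf 1_{[0,1]}+(2+\xi)\mathbf 1_{(2,4]} .
$$
Then $\xi$ is $\mathcal G_0$-measurable and is independent of $\mathcal F_s$ for $s<2$. Write $B_t=B([0,t]\times\{0\})$, and in this proof let $Z=B_1$. This is again a standard normal variable in the first chaos, so $h(Z)\notin\mathbb D_\tau$ for the function $h$ of Lemma 4.2.

Choose a non-negative $\Psi\in C_b^\infty(\mathbb R^2)$ whose zero set is the closure of $\{(h(x),x):x\in\mathbb R\}$. Then $\min_{u\in\mathcal U}\Psi(u,x)=0$ for every $x$. The function $h$ is continuous off the dyadic rationals, so $h(Z)$ is almost surely the only zero of $\Psi(\cdot,Z)$.

Let $w$ be a smooth probability density, positive exactly on $(1,2)$. With $\theta=\psi-\eta$, take $G=0$ and
$$
b=w(s)\,u\,(\theta(t)x+\eta(t)),\qquad F=-c_0(s)u^2-w(s)\Psi(u,x)+r_0(s)(\lambda^B_s-2)x .
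$$
Then $X=Z$ on $[1,2]$, and for $t\ge2$
$$
X(t)=B_t+(\theta(t)Z+\eta(t))\int_1^2w(s)u(s)\,ds .
$$
For $\mathbb F$-predictable $u$ we have $E[\xi X(t)]=0$, so the last term of $F$ contributes nothing to $J$. The unique optimal control is thus $\hat u=h(Z)\mathbf 1_{(1,2]}$, and $\hat X(4)=B_4+h(Z)$.

For $s>2$ the multiplier is $y(s)=r_0(s)\xi$ under either filtration. For $s\in(1,2)$, up to terms free of $(u,x)$,
$$
\mathcal H(s,u,x)=w(s)\big(-\Psi(u,x)+ux\,E[\xi|\mathcal K_s]\big).
$$
Under $\mathbb F$ the second term vanishes. The maximized Hamiltonian is then affine in $x$ at all times, and (C) and (L) hold.

Under $\mathbb G$, the identity $\partial_x\Psi(h(Z),Z)=0$ gives $y(s)=w(s)\xi h(Z)$ on $(1,2)$. Hence
$$
p(t)=\xi\Big(1+h(Z)\int_t^2w(s)\,ds\Big),\qquad t\in(1,2).
$$
Multiplication by $\xi$ preserves the norm of every chaos component, so $p(t)\notin\mathbb D_\tau$. ∎

## 5 A linear-quadratic problem with non-negative effort

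For (1.1) with a concave quadratic reward, the only source of nonlinearity in the optimality conditions is the constraint $u\ge0$. We use it to fold the line repeatedly. After $j$ folds the frequency is of order $2^j$. Smoothness of the data only requires the $j$-th amplitude to decay faster than every power of $j$, which leaves room for a decay slower than every power of the frequency.

**Theorem 5.1 (Optimality of the order one).** *There are $C^\infty$ kernels $k,\kappa$, with $\kappa(t,t)=1$, and a concave quadratic polynomial $F(t,\cdot,\cdot)$ with $C^\infty$ coefficients in $t$, such that the following holds for (1.1) with $\mathcal U=[0,\infty)$ and $G=0$. There is a unique optimal control, it satisfies (C) and (L), and*
$$
p(t)\in\mathbb D^{1,2}\setminus\bigcup_{\varepsilon>0}\mathbb D^{1+\varepsilon,2},\qquad t\in[1,3].
$$

*Proof.* For $j\ge0$ put
$$
\alpha_j=e^{-\sqrt j},\qquad\gamma_j=\alpha_j(\alpha_j-\alpha_{j+1}).
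$$
The function $e^{-\sqrt x}$ is decreasing and convex. Hence $\gamma_j$ is strictly decreasing, and
$$
\gamma_j\ge\frac{e^{-2\sqrt{j+1}}}{2\sqrt{j+1}}.\tag{5.1}
$$
Let $\ell_0=0$ and $\ell_j=2^{-j}\alpha_j$ for $j\ge1$. Use (4.1) with $\theta=a_0$, and define
$$
k(t,s)=\sum_{j\ge0}\alpha_{j+1}\Big[(a_{j+1}-a_j)(t)\,w_j^+(s)+(a_{j+1}+a_j)(t)\,w_j^-(s)\Big],
$$
$$
\begin{aligned}
F(t,u,x)={}&-c_0(t)u^2-\frac12\sum_{j\ge0}\alpha_jr_j(t)(x-\ell_j)^2\\
&-\sum_{j\ge0}\alpha_{j+1}(w_j^++w_j^-)(t)\Big[\frac{\gamma_j-\gamma_{j+1}}2u^2+2^{-j-1}\gamma_{j+1}u\Big].
\end{aligned}
$$
Since $\alpha_j$ decays faster than every power of $j$, all the coefficient series converge with all their derivatives.

Define the folding maps by $S_0(z)=z$ and $S_{j+1}(z)=|S_j(z)|-2^{-j-1}$. Our candidate is
$$
\hat u(s)=\max\{\pm S_j(Z),0\}\quad\text{where }w_j^\pm(s)>0,\qquad\hat u(s)=0\quad\text{elsewhere}.
$$
It is admissible, because $|S_j(Z)|\le|Z|+1$.

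We first compute the state. On the support of $r_0$ it equals $Z-\alpha_1Z+V(t)$. On the support of $r_j$, $j\ge1$, it equals $\alpha_j|S_{j-1}(Z)|-\alpha_{j+1}S_j(Z)+V(t)$. In both cases,
$$
\hat X(t)-\ell_j=(\alpha_j-\alpha_{j+1})S_j(Z)+V(t).
$$
The multiplier is therefore
$$
y(t)=-\sum_{j\ge0}r_j(t)\big(\gamma_jS_j(Z)+\alpha_jV(t)\big).\tag{5.2}
$$

Next we check the maximum condition. For $s\in[1,2]$ we have $Y(t,s)=-\sum_jr_j(t)\gamma_jS_j(Z)$. Where $w_j^\pm(s)>0$, the part of $\mathcal H$ that depends on $u$ is thus $\alpha_{j+1}w_j^\pm(s)$ times
$$
-\frac{\gamma_j-\gamma_{j+1}}2u^2+\big(\pm\gamma_jS_j(Z)-\gamma_{j+1}|S_j(Z)|\big)u .
$$
Here we used $S_{j+1}+2^{-j-1}=|S_j|$. If $\pm S_j(Z)\ge0$, the unique maximizer on $[0,\infty)$ is $|S_j(Z)|$. Otherwise the linear coefficient is negative and the maximizer is zero. Outside $[1,2]$, the part depending on $u$ is $-c_0(s)u^2$. So $\hat u(s)$ is the unique maximizer for almost every $s$.

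The Hamiltonian is the sum of a function of $u$ and a concave quadratic function of $x$ with bounded second derivative. Hence (C) and (L) hold, and $R(s,u,x)>0$ whenever $u\ne\hat u(s)$. By Lemma 3.4, $\hat u$ is the unique optimal control. By Theorem 3.5, $p(t)\in\mathbb D^{1,2}$.

For $t\in[1,3]$, formula (5.2) gives
$$
p(t)=-g(Z)-V(t)\sum_{j\ge0}\alpha_j,\qquad g=\sum_{j\ge0}\gamma_jS_j .
$$
By induction, $S_j$ maps each of the $2^j$ equal subintervals of $[-1,1]$ affinely onto $[-2^{-j},2^{-j}]$, with slopes alternating between $1$ and $-1$. The function $g$ is Lipschitz, and for suitable signs
$$
g'=\gamma_0+\sum_{j\ge1}\pm\gamma_j\sigma_j\quad\text{a.e. on }[-1,1].
$$

Suppose that $p(t)\in\mathbb D^{1+\varepsilon,2}$ for some $\varepsilon\in(0,1]$. Then $g(Z)\in\mathbb D^{1+\varepsilon,2}$. The Hermite expansion gives $\|g'(Z)_{n-1}\|^2=n\|g(Z)_n\|^2$, so $g'(Z)\in\mathbb D^{\varepsilon,2}$. Since $1-\rho^n\le n^\varepsilon(1-\rho)^\varepsilon$, Lemmas 2.2 and 4.1 imply
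$$
\gamma_{k+1}^2=O(4^{-k\varepsilon})\qquad\text{as }k\to\infty .
$$
This contradicts (5.1). ∎

**Remark 5.2.** The coefficient of $-u^2$ in this example is positive almost everywhere, but it is not bounded away from zero. Theorem 5.1 makes no claim about linear-quadratic problems that are uniformly concave in the control.
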